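# Level sets determine the sample complexity of the Wasserstein projection distance for regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein projection distance is the least cost of moving a population so that a given model treats its groups alike. This paper asks how many observations are needed to measure that distance under distribution-based fairness criteria, and which property of the regressor decides the answer. Let $M(r)$ be the least number of level sets of the model that together pass within distance $r$ of every possible data point. For every continuous regressor, we show that $M$ determines the minimax estimation error up to logarithmic factors and a parametric term, with absolute constants. The empirical projection attains this error. For polynomial regressors of degree $k$, the number $\lceil k/2\rceil$ takes the place of the dimension: a dimension-free $N^{-1/2}$ rate holds up to degree six and fails by a power of $N$ from degree nine on. Convexity reduces the effective dimension from $d$ to $(d+1)/2$, while a network with $2d$ ReLU units can require $2^d$ observations. When labels can be moved at a finite price, the distance to error parity is estimable at rate $N^{-1/2}$ for every continuous regressor.

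## 1 Introduction

Li, Park and Dao Duc [1] audit a regressor by projecting the data, in Wasserstein distance, onto the distributions for which it is fair. They distinguish expectation-based from distribution-based criteria and develop tests for the former. They apply these tests to linear, polynomial-kernel and Gaussian-kernel models, and their transport cost lets labels move as well as features. An auditor who rejects fairness will also want the value of the projection distance. For distribution-based criteria, it is unclear whether this value can be estimated from a reasonable sample. The constraint concerns a one-dimensional output, but the transport takes place in feature space, where transport costs suffer from the curse of dimensionality.

In this work, we answer the question for each continuous regressor separately. From its level sets we define a number $\varepsilon_N$, and we prove that the minimax error with $N$ observations satisfies
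$$
\frac{c\,\varepsilon_N}{\log(2N)}\;\le\;\mathrm{Risk}_N\;\le\;C\Big(\varepsilon_N\log^{3/2}(2N)+N^{-1/2}\Big). \tag{1}
$$
The constants depend on neither the regressor, the dimension nor the norm. The upper bound also has a data-dependent form. We then conduct three case studies, on (1) polynomial and kernel regressors, (2) convex regressors and ReLU networks, and (3) error parity with label transport. Table 1 lists the resulting rates.

**Table 1.** Worst-case minimax error in each class, up to logarithmic factors.

| Criterion | Regressor | Effective dimension | Error | Constants depend on |
|---|---|---|---|---|
| Statistical parity | Polynomial of degree $k$, any $d$ | $\lceil k/2\rceil$ | $N^{-2/\max(4,\lceil k/2\rceil)}$ | $k$ |
| Statistical parity | Convex | $(d+1)/2$ | $N^{-4/\max(8,d+1)}$ | $d$ |
| Statistical parity | Continuous | $d$ | $N^{-2/\max(4,d)}$ | $d$ |
| Error parity, movable labels | Continuous, any $d$ | $1$ | $N^{-1/2}$ | nothing |

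## 2 Background and related works

### 2.1 Wasserstein projection-based fairness testing

Projection tests originate in the profile inference of Blanchet, Kang and Murthy [2]. Taskesen et al. [3] and Si et al. [4] applied them to classifiers, and [1] treats regressors. These papers impose finitely many moment constraints and study the statistic under the null hypothesis. Chen et al. [5] give an asymptotic stochastic upper bound, also under the null, for approximate strong demographic parity with a utility constraint.

Outside fairness, Si, Blanchet, Ghosh and Squillante [6] obtain parametric rates for projections defined by certain infinite families of test functions built from linear projections. Transport distances between the one-dimensional laws of the predictions are also well studied [7], but they do not involve the geometry of the features. To our knowledge, the minimax error of the feature-space distance has not been characterized for a general nonlinear regressor.

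### 2.2 Estimation of optimal transport costs

The squared Euclidean transport cost can be estimated at rate $N^{-2/d}$ when $d>4$ [8]. Manole and Niles-Weed [9] extend this to smooth costs, and such rates are minimax up to logarithms [9, 10]. These bounds do not distinguish between regressors.

The closest result to ours is the lower complexity adaptation principle of Hundrieser, Staudt and Munk [11]. It bounds the error through the sup-norm entropy of the dual potentials. Our problem is a transport problem with one real-valued marginal, so it resembles their setting. However, its cost can be discontinuous, and its sup-norm entropy is unbounded in $d$ even for quadratic regressors (Section 3). We bound the shattering dimension instead, and we prove a matching lower bound for each regressor.

### 2.3 Tools from other areas

We pass from shattering to entropy with the theorem of Mendelson and Vershynin [12]. Our shattering argument starts from a quantitative form of tropical nonsingularity [13] and counts peaks by their prominence, as in persistence theory [14]. The lower bound uses priors with matching moments [15] and a reduction from total variation estimation, an idea applied to Wasserstein distances in [10]. The new step is to tie both bounds to the same count of level sets.

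## 3 Categorization of regression models by their level sets

Let $\mathcal Z\subset\mathbb R^d$ be compact and convex, with diameter at most $1$ in an arbitrary norm. Other diameters are handled by scaling. The data lie in a nonempty compact set $\mathcal Z_0\subseteq\mathcal Z$, and $A\in\{0,1\}$ is the sensitive attribute. A *score* is a known continuous function $S:\mathcal Z\to\mathbb R$. For a regressor $\mathcal R$, the two exact distribution-based criteria of [1] correspond to the following choices.

- **Statistical parity:** $z=x$ and $S=\mathcal R$, with norm $\alpha\|x\|_2$.
- **Error parity:** $z=(x,y)$ and $S$ is the error of $\mathcal R(x)$ at $y$, with norm $\alpha\|x\|_2+\beta|y|$.

The letters $C,c$ denote positive absolute constants, and subscripts indicate any other dependence.

**Definition 3.1 (Projection distance).** For a distribution $\mathbb P$ on $\mathcal Z_0\times\{0,1\}$, let
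$$
\mathcal T(\mathbb P)=\inf\big\{\mathbb E\|Z'-Z\|^2:\ (Z,A)\sim\mathbb P,\ Z'\in\mathcal Z,\ S(Z')\text{ is independent of }A\big\}.
$$

The square is inside the expectation, as in the dual formula and the proofs of [1].

For a score defined on all of $\mathbb R^d$, this setting also covers unrestricted moves. Write $p_a=\mathbb P(A=a)$, and couple the two groups so that matched individuals receive the same new score. Sending a matched pair $z_0,z_1$ to $p_0z_0+p_1z_1$ costs $p_0p_1\|z_0-z_1\|^2$. Hence no move longer than $\operatorname{diam}\mathcal Z_0$ is needed, and it suffices that $\mathcal Z$ contain all such moves.

**Definition 3.2 (Level number).** For $r>0$, let $M(r)$ be the least number of values $t_1,\dots,t_M$ such that every point of $\mathcal Z_0$ is within distance $r$ of some level set $S^{-1}(t_i)$. Put
$$
\varepsilon_N=\sup_{r>0}\ r^2\min\Big\{1,\sqrt{\tfrac{M(r)-1}{N}}\Big\}.
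$$

Thus $M(r)$ is the fewest distinct scores to which perturbations of size $r$ can reduce the population. The scores reachable from $z$ form the set
$$
I(z,r)=\{S(z'):z'\in\mathcal Z,\ \|z'-z\|\le r\}.
$$
By continuity and convexity, this set is a compact interval. The classical duality between piercing and packing intervals gives a second description of $M$.

**Lemma 3.3.** $M(r)$ is the largest number of points of $\mathcal Z_0$ whose intervals $I(z,r)$ are pairwise disjoint. Moreover, $M(r)\le(1+1/r)^d$, and $M(r)=1$ for $r\ge1/2$.

**Examples:**

- If $S$ is affine, each $I(z,r)$ with $r\le1$ covers at least a fraction $r$ of the range of $S$. Hence $M(r)\le1/r$.
- Composing $S$ with a continuous, strictly monotone link changes neither $M$ nor $\mathcal T$.
- Let $S(z)=\sum_j100^{-j}z_j^2$ on the Euclidean ball of radius $1/2$. The level set $L_j=\{S=100^{-j}/4\}$ contains $e_j/2$ and is at distance at least $0.45$ from $e_i/2$ for $i<j$. The $d$ dual potentials $\operatorname{dist}(\cdot,L_j)^2$ are therefore $0.2$-separated in sup norm. Nevertheless, Theorem 5.1 gives $M(r)\le Cr^{-1}\log(2/r)$ for all $d$.

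## 4 Wasserstein projection-based fairness measurement for regression models

This section constructs the estimator (Section 4.1), bounds its error (Section 4.2), and shows that no estimator does much better (Section 4.3). All proofs are in Appendix A.

### 4.1 Construction of the estimator

Let $\hat{\mathbb P}^N$ be the empirical distribution of $N$ independent observations from $\mathbb P$, and set $\hat{\mathcal T}=\mathcal T(\hat{\mathbb P}^N)$. We compare it with the best possible estimator through
$$
\mathrm{Risk}_N=\inf_{\tilde{\mathcal T}}\sup_{\mathbb P}\mathbb E|\tilde{\mathcal T}-\mathcal T(\mathbb P)|,
\qquad
\mathrm{Err}_N=\sup_{\mathbb P}\mathbb E|\hat{\mathcal T}-\mathcal T(\mathbb P)|.
$$
Clearly $\mathrm{Risk}_N\le\mathrm{Err}_N$.

For $t\in S(\mathcal Z)$, let $D(z,t)=\operatorname{dist}(z,S^{-1}(t))^2$, and let $\mathrm{OT}_D$ be the optimal transport cost for $D$. Write $\mathbb P_a$ for the law of $Z$ in group $a$.

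**Theorem 4.1 (Reduction to score distributions).** With $\nu$ ranging over distributions on $S(\mathcal Z)$,
$$
\mathcal T(\mathbb P)=\inf_\nu\Phi_{\mathbb P}(\nu),
\qquad
\Phi_{\mathbb P}(\nu)=\sum_{a:\,p_a>0}p_a\,\mathrm{OT}_D(\mathbb P_a,\nu).
$$

### 4.2 Derivation of an upper bound

Define $\hat M$ and $\hat\varepsilon_N$ as in Definition 3.2, with the sample in place of $\mathcal Z_0$. Then $\hat M\le\min(M,N)$ and $\hat\varepsilon_N\le\varepsilon_N$.

**Theorem 4.2 (Upper bound).** For every continuous score, every $\mathbb P$ and every $x>0$, with probability at least $1-e^{-x}$,
$$
|\hat{\mathcal T}-\mathcal T(\mathbb P)|
\le\sup_\nu|\Phi_{\hat{\mathbb P}^N}(\nu)-\Phi_{\mathbb P}(\nu)|
\le C\Big(\hat\varepsilon_N\log^{3/2}(2N)+\sqrt{\tfrac{1+x}{N}}\Big).
$$
Consequently, $\mathrm{Err}_N\le C\big(\varepsilon_N\log^{3/2}(2N)+N^{-1/2}\big)$.

The theorem yields a finite-sample confidence interval, and hence a test of $\mathcal T(\mathbb P)\le\tau$ for any tolerance $\tau$. Because it is uniform in $\nu$, the common score distribution selected by an optimal perturbation of the sample is also nearly optimal for the population.

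An upper bound on $\hat M(r)$ requires no global optimization. Any search within distance $r$ of a data point finds a subinterval of $I(z,r)$, and shrinking the intervals can only increase their packing number.

**Corollary 4.3 (Effective dimension).** Suppose $M(r)\le Kr^{-s}$ for $0<r\le1$. Then
$$
\mathrm{Err}_N\le
\begin{cases}
C_s\sqrt{K/N}, & s<4,\\[2pt]
C\,(K/N)^{2/s}\log^{3/2}(2N), & s\ge4.
\end{cases}
$$
In the second case, the hypothesis is needed only for $1/N\le r\le1$.

### 4.3 Derivation of a minimax lower bound

**Theorem 4.4 (Lower bound).** For every continuous score and every $N\ge1$,
$$
\mathrm{Risk}_N\ge\frac{c\,\varepsilon_N}{\log(2N)}.
$$
If $S$ is not constant on $\mathcal Z_0$, then also $\inf_N\sqrt N\,\mathrm{Risk}_N>0$.

Theorems 4.2 and 4.4 prove (1). No regular growth of $M$ is assumed, so the characterization also applies to regressors whose complexity changes from one scale to another.

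## 5 A case study on polynomial and kernel regressors

Linear, ridge and Lasso regressors, and support vector regressors with linear or polynomial kernels, are polynomials in the features. For these models, a function of the degree replaces the dimension.

**Theorem 5.1 (Polynomial scores).** Let $k\ge1$ and $m=\lceil k/2\rceil$.

1. Every polynomial score of degree at most $k$, in any dimension and norm, satisfies $M(r)\le C_kr^{-m}\log(2/r)$ for $r\le1$. Hence
$$
\mathrm{Err}_N\le
\begin{cases}
C\,N^{-1/2}, & k\le6,\\
C_k\,N^{-2/m}\log^2(2N), & k\ge7.
\end{cases}
$$
2. For every $N$, there is a polynomial of degree at most $k$ on a Euclidean cube of dimension $\lceil\log_2(N+1)\rceil$ for which
$$
\mathrm{Risk}_N\ge c_kN^{-2/m}/\log^2(2N).
$$

Part 1 places no condition on the coefficients or the gradient. Part 2 shows that from degree nine on, logarithmically many features already rule out the parametric rate. The exponent is half the degree because a polynomial restricted to a line must divide its flatness between two points.

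A weaker bound holds for scores that are close to polynomials. Write $\Omega=\max_{\mathcal Z}S-\min_{\mathcal Z}S$.

**Proposition 5.2 (Smooth scores).** Let $k\ge1$. Suppose that along every segment in $\mathcal Z$, parametrized by $[0,1]$, the score is $C^{k+1}$ and its derivative of order $k+1$ is bounded by $(k+1)!\,\Omega/4$. Then, for $r\le1$, each $I(z,r)$ has length at least $c_kr^k\Omega$, and $M(r)\le C_kr^{-k}$.

In the Euclidean norm, the hypothesis holds if $S$ is a constant plus a function of norm $H>0$ in the Hilbert space of the kernel $e^{-\lambda\|z-z'\|_2^2}$, and
$$
\frac{(4\lambda)^{k+1}}{(k+1)!}\le\Big(\frac{\Omega}{4H}\Big)^2.
$$

Gaussian-kernel regressors therefore have a polynomial rate that depends only on $\lambda$ and $H/\Omega$. We do not claim that its exponent is sharp.

## 6 A case study on convex regressors and ReLU networks

Convexity removes about half of the dimensions.

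**Theorem 6.1 (Convex scores).** Let the norm be Euclidean and $d\ge2$. Every continuous score with convex sublevel sets satisfies $M(r)\le C_dr^{-(d+1)/2}$ for $r\le1$. For every $N$, some convex score on a ball has
$$
\mathrm{Risk}_N\ge c_dN^{-4/(d+1)}/\log(2N).
$$

For a general continuous score, Lemma 3.3 and Corollary 4.3 give the exponent $2/\max(4,d)$. Additivity and monotonicity do not improve it.

**Theorem 6.2 (Additive ReLU networks).** Let $\mathcal Z_0=\mathcal Z=[0,1]^d$, with norm $\|\cdot\|_2/\sqrt d$.

1. For every $N$, some additive, coordinatewise nondecreasing, piecewise linear score has $\mathrm{Risk}_N\ge c_dN^{-2/d}/\log(2N)$.
2. The network
$$
S(z)=\sum_{j=1}^d2^{j-1}\big[(3z_j-1)_+-(3z_j-2)_+\big]
$$
has $\mathrm{Risk}_N\ge c/d^2$ for all $N<2^d$.

## 7 A case study on error parity with label transport

The classification tests of [3, 4] keep labels fixed, whereas [1] charges a finite price $\beta$ for moving them. For error parity, this choice removes the dependence on the regressor.

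**Theorem 7.1 (Error parity).** Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y$ is a nondegenerate interval, with norm $\alpha\|x\|_2+\beta|y|$ and $0<\alpha,\beta<\infty$. Let $\mathcal R:\mathcal X\to\mathcal Y$ be continuous, and let $S$ be its signed, absolute or squared error. Then $M(r)\le2/r$ for $r\le1$, and $\mathrm{Err}_N\le CN^{-1/2}$.

The finite price is essential. When labels are constant and cannot move, parity of signed errors is statistical parity, and Theorem 6.2 applies.

## 8 Conclusion

We showed that the sample complexity of the projection distance to distributional fairness is governed by the number of level sets needed to approach every data point. The empirical projection is nearly minimax for each continuous regressor. Computing the level number gave the optimal exponents for polynomial, convex and general continuous regressors, and for error parity with movable labels.

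Several questions remain. First, the logarithmic gap in (1) is open, and we have not determined whether degrees seven and eight need a logarithmic factor. Second, our proof uses the intermediate value theorem, so it does not cover tree ensembles or vector-valued outputs. Finally, the results are statistical: evaluating $D(z,t)$ is in general a nonconvex problem, and practical confidence intervals would need explicit constants.

# Appendices

## A Proofs

**Proof for Lemma 3.3.** Two points at distance at most $2r$ can both reach their midpoint, so their intervals meet. Points with disjoint intervals are therefore more than $2r$ apart. By comparing volumes, the packing number $n$ is at most $(1+1/r)^d$, and it equals $1$ for $r\ge1/2$.

By definition, $M(r)$ is the least number of values that meet every $I(z,r)$, so $M(r)\ge n$. In a finite subfamily, repeatedly select the smallest right endpoint and discard the intervals containing it. The intervals that supply these endpoints are disjoint, so at most $n$ values are selected. Compactness of $S(\mathcal Z)^n$ extends this to the whole family. ∎

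**Proof for Theorem 4.1.** Let $Z'$ be feasible, with score law $\nu$. Given $A=a$, the pair $(Z,S(Z'))$ couples $\mathbb P_a$ with $\nu$, and $\|Z-Z'\|^2\ge D(Z,S(Z'))$. Hence $\mathcal T\ge\inf\Phi_{\mathbb P}$.

Conversely, $D$ is lower semicontinuous by compactness. The set of triples $(z,t,z')$ with $S(z')=t$ and $\|z-z'\|^2=D(z,t)$ is Borel and has nonempty compact sections over $(z,t)$. It therefore has a Borel selector. Applying the selector to couplings of $\mathbb P_a$ and $\nu$ gives a feasible $Z'$ of the same cost. ∎

The proof of Theorem 4.2 rests on the next lemma. Let $\mathcal F$ consist of all functions $f:\mathcal Z\to[0,1]$ of the form
$$
f(z)=\inf_{t\in S(\mathcal Z)}\{D(z,t)+g(t)\},
$$
where $g$ is real-valued. Necessarily $g\ge0$, because $f(z)\le g(S(z))$. The class contains the constant $1$. Its members are $2$-Lipschitz, so suprema over it are measurable.

Points $z_1,\dots,z_n$ are *$\gamma$-shattered* if there are numbers $h_j$ with the following property: for every subset of indices, some $f\in\mathcal F$ satisfies $f(z_j)\le h_j$ on the subset and $f(z_j)\ge h_j+\gamma$ off it.

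**Lemma A.1 (Shattering and level sets).** If $n$ points of $\mathcal Z_0$ are $\gamma$-shattered, where $0<\gamma\le1$, then
$$
n\le\frac{60}{\gamma}\int_{\gamma/10}^2M(\sqrt h)\,dh.
$$

*Proof.* Put $u=\gamma/5$.

*Step 1: assign a level to each point.* For each $i$, take the function $f_i$ that realizes the subset $\{i\}$, with its associated $g_i$. Choose $t_i$ that attains the infimum defining $f_i(z_i)$ to within $u$, and set $b_i=g_i(t_i)\in[0,2]$. Then $D(z_i,t_i)+b_i\le h_i+u$, while $D(z_j,t_i)+b_i\ge h_j+5u$ for $j\ne i$. Hence
$$
D(z_j,t_i)+b_i\ \ge\ D(z_j,t_j)+b_j+4u\qquad(i\ne j). \tag{2}
$$
Adding (2) to the same inequality with $i$ and $j$ exchanged shows that the $t_i$ are distinct. Relabel so that $t_1<\dots<t_n$.

*Step 2: a peak of $b$ traps an interval.* We claim that
$$
i<j<l\ \text{ and }\ r^2<b_j-\max(b_i,b_l)+4u
\quad\Longrightarrow\quad I(z_j,r)\subset(t_i,t_l). \tag{3}
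$$
Indeed, the set $\{t:D(z_j,t)\le D(z_j,t_j)+r^2\}$ equals $I(z_j,r')$ for some $r'\ge r$, so it is an interval. It contains $t_j$ and $I(z_j,r)$. By (2), it contains neither $t_i$ nor $t_l$.

*Step 3: count flat indices.* Call an increment $b_{j+1}-b_j$ *large* if its absolute value exceeds $2u$, and let $E$ be the number of large increments. If $1<j<n$ and neither increment adjacent to $j$ is large, then (3) gives $I(z_j,\sqrt u)\subset(t_{j-1},t_{j+1})$. These intervals are disjoint for indices of the same parity. Lemma 3.3 yields
$$
n\le2+2M(\sqrt u)+2E. \tag{4}
$$

*Step 4: count prominent peaks.* For $\lambda\ge0$, a *run at level $\lambda$* is a maximal block of consecutive indices with $b_j>\lambda$. Its *leader* is its leftmost maximizer of $b$. Runs shrink as $\lambda$ increases. The levels at which $j$ is a leader therefore form an interval with right endpoint $b_j$, or the empty set. Let $\pi_j\le2$ be the length of this set.

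Fix $h>0$. Each $j$ with $\pi_j>h$ leads a run at level $b_j-h$. Two such runs can neither overlap nor be adjacent. To see this, suppose they do, with leaders $j,j'$ and $b_j\le b_{j'}$. By maximality, the run of $j$ contains that of $j'$. Since $j$ is a maximizer, $b_j=b_{j'}$. The runs then coincide, and $j=j'$.

At most two of these runs contain the index $1$ or $n$. For each remaining run, apply (3) with $r=\sqrt h$, taking for $i$ and $l$ the two indices just outside the run. The resulting intervals are disjoint, so
$$
\#\{j:\pi_j>h\}\le M(\sqrt h)+2\le3M(\sqrt h). \tag{5}
$$

*Step 5: count large increments.* Let $q(\lambda)$ be the number of runs at level $\lambda$ whose maximum is at least $\lambda+u$. A large increment with lower value $a$ borders such a run for every $\lambda\in[a,a+u]$. Each run has at most two borders. Therefore
$$
uE\le2\int_0^2q(\lambda)\,d\lambda
=2\sum_j(\pi_j-u)_+
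=2\int_u^2\#\{j:\pi_j>h\}\,dh
\le6\int_u^2M(\sqrt h)\,dh.
$$
Since $M$ is nonincreasing, we also have $2+2M(\sqrt u)\le\frac8u\int_{u/2}^uM(\sqrt h)\,dh$. Substituting both bounds in (4) proves the lemma. ∎

**Proof for Theorem 4.2.** Kantorovich duality for bounded lower semicontinuous costs [16, Theorem 5.10] gives
$$
\mathrm{OT}_D(\mu,\nu)=\sup_g\Big\{\int\inf_t[D(z,t)+g(t)]\,d\mu(z)-\int g\,d\nu\Big\},
$$
where $g$ ranges over continuous functions. The inner infimum has oscillation at most $1$, so it belongs to $\mathcal F$ after a constant is added to $g$. Thus
$$
|\mathrm{OT}_D(\mu,\nu)-\mathrm{OT}_D(\mu',\nu)|\le\sup_{f\in\mathcal F}|\mu f-\mu'f|.
$$

Let $U_a=\sup_{f\in\mathcal F}|(\hat{\mathbb P}^N-\mathbb P)(f\mathbf 1_{A=a})|$. Since $1\in\mathcal F$, we have $|\hat p_a-p_a|\le U_a$. It follows that $\hat p_a|\hat{\mathbb P}^N_af-\mathbb P_af|\le2U_a$ whenever $\hat p_a>0$. As $0\le\mathrm{OT}_D\le1$, we obtain
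$$
\sup_\nu|\Phi_{\hat{\mathbb P}^N}(\nu)-\Phi_{\mathbb P}(\nu)|\le3(U_0+U_1). \tag{6}
$$
This also holds if a group is absent from the sample, since its term is then at most $p_a\le U_a$.

Let $\mathcal N(\gamma)$ be the covering number of $\mathcal F$ in $L^2(\hat{\mathbb P}^N)$. Multiplication by $\mathbf 1_{A=a}$ does not increase it. We apply symmetrization, the bounded differences inequality, and Dudley's truncated entropy bound conditionally on the sample [17, Chapters 4–5]. With probability at least $1-e^{-x}$, for all $\delta\in(0,1]$,
$$
U_0+U_1\le C\Big(\delta+\frac1{\sqrt N}\int_\delta^1\sqrt{\log\mathcal N(\gamma)}\,d\gamma+\sqrt{\tfrac{1+x}N}\Big). \tag{7}
$$

Theorem 1 of [12] states that a class of functions bounded by $1$ satisfies $\log\mathcal N(\gamma)\le Cv(c\gamma)\log(2/\gamma)$ in $L^2$ of any probability measure. Here $v(\gamma)$ is the largest size of a $\gamma$-shattered set. Restrict $\mathcal F$ to the sample, and apply Lemma A.1 with the sample as $\mathcal Z_0$. This gives
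$$
\log\mathcal N(\gamma)\le\frac{C\log(2/\gamma)}{\gamma}\int_{c\gamma}^2\hat M(\sqrt h)\,dh. \tag{8}
$$
Because $\hat M\le N$, the definition of $\hat\varepsilon_N$ gives $\hat M(\sqrt h)\le1+N\hat\varepsilon_N^2/h^2$. Hence
$$
\sqrt{\log\mathcal N(\gamma)}\le C\sqrt{\log(2/\gamma)}\,\big(\gamma^{-1/2}+\sqrt N\,\hat\varepsilon_N\gamma^{-1}\big).
$$
Take $\delta=N^{-1/2}$ in (7), and use (6) and Theorem 4.1. The bound in expectation follows from $\hat\varepsilon_N\le\varepsilon_N$ by integrating the tail. ∎

**Proof for Corollary 4.3.** Note that $K\ge M(1)=1$. If $s<4$, we may increase $s$ so that $2<s<4$. Then (8) gives $\log\mathcal N(\gamma)\le C_sK\gamma^{-s/2}\log(2/\gamma)$. The square root of this bound is integrable, so we let $\delta\to0$ in (7) and integrate the tail.

If $s\ge4$, put $r_*=(K/N)^{1/s}\ge1/N$. Radii $r\le r_*$ contribute at most $r_*^2$ to $\varepsilon_N$. Radii $r_*<r\le1$ contribute at most $r^2(r_*/r)^{s/2}\le r_*^2$, and radii above $1$ contribute nothing. Now apply Theorem 4.2. ∎

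For the lower bound we need two priors with equal moments.

**Lemma A.2 (Priors).** For each integer $L\ge1$, put $B=500L(1+\log L)$. There are distributions $\mu_0,\mu_1$ on $[-B,B]$ with equal moments up to order $2L+1$, such that $\int|\theta|\,d\mu_0\le1/160$ and $|\theta|\ge1$ holds $\mu_1$-almost surely.

*Proof.* Let $K=B/L$. For $|i|\le L$, set
$$
w_i=\frac{(-1)^i}{1-K^2i^2}\cdot\frac{\binom{2L}{L+i}}{\binom{2L}{L}},
\qquad w=\sum_iw_i.
$$
We have $w_0=1$. The terms $w_1,w_2,\dots$ alternate in sign, start positive and decrease in size, so $w\ge1$. Define
$$
\sigma=\sum_iw_i\delta_{Ki}-\frac w2(\delta_1+\delta_{-1}).
$$
By symmetry, $\sigma$ annihilates odd polynomials. If $p$ is even and of degree at most $2L$, then $\int p\,d\sigma$ is a multiple of a finite difference of order $2L$ of $(p(\theta)-p(1))/(1-\theta^2)$. This quotient is a polynomial of degree below $2L$, so the integral vanishes.

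The positive and negative parts of $\sigma$ thus have the same mass, which is at least $1$. Normalize them to obtain $\mu_0$ and $\mu_1$. The only atom inside $(-1,1)$ is the positive atom at $0$. Finally,
$$
\int|\theta|\,d\mu_0\le2\sum_{i=1}^L\frac{Ki}{K^2i^2-1}\le\frac{8(1+\log L)}{3K}\le\frac1{160}.\qquad∎
$$

**Proof for Theorem 4.4.** We may assume $\varepsilon_N>0$.

*Step 1: choose a scale and pair the points.* Choose $r$ such that $n=\min(M(r)-1,N)$ satisfies $r^2\sqrt{n/N}\ge\varepsilon_N/2$. The definition of $\varepsilon_N$ at radius $2r$ gives $\min(M(2r)-1,N)\le n/4$. Since $n/4<N$, this means $M(2r)\le n/4+1$.

Take $n+1$ points of $\mathcal Z_0$ with disjoint intervals $I(\cdot,r)$. Join two of them when their intervals $I(\cdot,2r)$ meet, and take a maximal matching. The unmatched points have disjoint intervals at radius $2r$, so there are at most $n/4+1$ of them. We obtain pairs $(z_j^+,z_j^-)$, $j=1,\dots,J$, with $3n/8\le J\le N$.

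*Step 2: define the distributions.* Let $L$ be the least integer with $L!\ge10J$, and take $B,\mu_0,\mu_1$ from Lemma A.2. By Stirling's formula, $B\le C\log(2J)$. Set $\kappa=B^{-1}\sqrt{J/N}$.

For $\theta\in[-B,B]^J$, define $\mathbb P_\theta$ as follows. Draw $A$ and $j$ uniformly and independently. Then set $Z=z_j^\pm$ with probability $(1\pm A\kappa\theta_j)/2$. Write $\bar\theta=J^{-1}\sum_j|\theta_j|$. The two group laws are at total variation distance $\kappa\bar\theta/2$. We claim that
$$
\tfrac14\kappa r^2\bar\theta\le\mathcal T(\mathbb P_\theta)\le2\kappa r^2\bar\theta. \tag{9}
$$

For the lower bound, glue any two couplings in Theorem 4.1 along their common score $t$. This gives a triple $(V_0,V_1,t)$ in which $V_a$ has the law of group $a$. The event $V_0\ne V_1$ has probability at least $\kappa\bar\theta/2$. On this event, $t$ lies outside one of the two disjoint intervals $I(V_a,r)$, so $\frac12D(V_0,t)+\frac12D(V_1,t)\ge r^2/2$.

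For the upper bound, leave the common mass of the two groups in place. Within pair $j$, each group has excess mass $\kappa|\theta_j|/(2J)$, at opposite points. Both excesses can reach one score by moves of length at most $2r$. The total cost is at most $4r^2\cdot\kappa\bar\theta/2$.

*Step 3: compare the two mixtures.* Draw the $\theta_j$ independently, either all from $\mu_0$ or all from $\mu_1$. Condition on the groups and pair indices of the $N$ observations, whose law does not depend on $\theta$. The signs observed in different pairs are then independent under each mixture.

Let $n_j$ be the number of observations from group $1$ in pair $j$. Their signs $\xi_i$ have density $\int\prod_i(1+\kappa\theta\xi_i)\,d\mu_b(\theta)$ with respect to uniform signs, where $b\in\{0,1\}$. Expand the product and apply Parseval's identity. Since the moments agree up to order $2L+1$, the total variation distance $\Delta_j$ between the two laws satisfies
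$$
\Delta_j^2\le\sum_{l\ge2L+2}\binom{n_j}{l}(\kappa B)^{2l}.
$$
We have $\mathbb E\binom{n_j}{l}\le(N/2J)^l/l!$ and $(\kappa B)^2=J/N$. Hence $\mathbb E\Delta_j^2\le1/(2L+2)!\le(L!)^{-2}$. The two mixtures of the full sample are therefore within $J/L!\le1/10$ in total variation.

*Step 4: conclude.* Under $\mu_1$, (9) gives $\mathcal T\ge\kappa r^2/4$. Under $\mu_0$, Markov's inequality gives $\bar\theta\le1/16$, and hence $\mathcal T\le\kappa r^2/8$, with probability at least $9/10$.

Threshold any estimator at $3\kappa r^2/16$. By Step 3, the two error probabilities of the resulting test sum to at least $9/10$. Under one of the priors, the estimator therefore errs by at least $\kappa r^2/16$ with probability at least $2/5$. Thus
$$
\mathrm{Risk}_N\ge\frac{\kappa r^2}{40}\ge\frac{c\,r^2\sqrt{J/N}}{\log(2J)}. \tag{10}
$$
Together with Step 1, this proves the first claim.

If $S$ is not constant on $\mathcal Z_0$, then $M(r)\ge2$ for small $r$. Repeated doubling gives a radius with $M(r)\ge2$ and $M(2r)=1$. Steps 2–4 apply at this radius with $J=1$, and (10) proves the second claim. ∎

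We treat Proposition 5.2 next, because Theorem 5.1 uses it.

**Proof for Proposition 5.2.** Assume $\Omega>0$, as otherwise $M\equiv1$. Let $w$ be the length of $I(z,r)$. Choose $z'\in\mathcal Z$ with $|S(z')-S(z)|\ge\Omega/2$, and put $p(\zeta)=S(z+\zeta(z'-z))-S(z)$. Then $|p|\le w$ on $[0,r]$. Lagrange interpolation with remainder, at the nodes $ir/k$ for $0\le i\le k$, gives
$$
\Omega/2\le|p(1)|\le(k+1)(k/r)^kw+\Omega/4.
$$
Thus $w\ge c_kr^k\Omega$. Disjoint intervals have total length at most $\Omega$, which bounds $M(r)$.

For the Gaussian kernel, the reproducing property bounds a derivative of order $l$ along a unit vector by $H(\mathbb E\omega^{2l})^{1/2}$, where $\omega$ is centred normal with variance $2\lambda$. This is at most $H\sqrt{(4\lambda)^l\,l!}$. Take $l=k+1$. ∎

**Proof for Theorem 5.1.** *Part 1.* By monotonicity of $M$, we may assume $r\le1/4$. We may also assume $\Omega>0$. Suppose $I(z,r)$ and $I(z',r)$ both have length at most $w$, and let $p(\zeta)=S(z+\zeta(z'-z))$. Markov's inequality for polynomials gives $|p'|\le k^2w/r$ on $[0,r]\cup[1-r,1]$.

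Since $\deg p'\le2m-1$, the derivative equals its interpolant at the $2m$ nodes $ir/m$ and $1-ir/m$, for $1\le i\le m$. On $[0,1]$, each Lagrange basis polynomial is bounded by $2^m(m/r)^{m-1}$. Integrating $p'$ yields
$$
|S(z')-S(z)|\le C_kr^{-m}w. \tag{11}
$$

Now take $M(r)$ disjoint intervals. By Proposition 5.2, their lengths lie in $[c_kr^k\Omega,\Omega]$. They fall into at most $C_k\log(2/r)$ classes, each with lengths in a range $(w/2,w]$. In a class with $n\ge3$ members, the $n-2$ middle intervals lie between the scores of the first and last centres. By (11), $(n-2)w/2\le C_kr^{-m}w$. Summing over the classes bounds $M(r)$.

For $k\le6$, apply Corollary 4.3 with $s=7/2$. For $k\ge7$, apply it with $s=m$ and $K=C_k\log(2N)$.

*Part 2.* Let $d=\lceil\log_2(N+1)\rceil$ and $\mathcal Z_0=\mathcal Z=[0,1]^d$, with norm $\|\cdot\|_2/\sqrt d$. Define
$$
q(x)=\frac{\int_0^x(v(1-v))^{m-1}dv}{\int_0^1(v(1-v))^{m-1}dv},
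\qquad S(z)=\sum_{j=1}^d2^{j-1}q(z_j).
$$
The degree is $2m-1\le k$. For $e\in\{0,1\}$ and $x\in[0,1]$, we have $|q(x)-e|\le C_m|x-e|^m$.

The $2^d$ vertices have distinct integer scores. Within distance $r$ of a vertex, the score changes by at most $2^dC_m(r\sqrt d)^m$. For $r=(3C_m2^d)^{-1/m}/\sqrt d$, this change is at most $1/3$, so $M(r)\ge2^d\ge N+1$. Hence $\varepsilon_N\ge r^2\ge c_kN^{-2/m}/\log(2N)$, and Theorem 4.4 applies. ∎

**Proof for Theorem 6.1.** List disjoint intervals $I(z_j,r)$ in increasing order, and let $K_j=\{z\in\mathcal Z:S(z)\le\max I(z_j,r)\}$. These compact convex sets are nested. The point $z_{j+1}$ lies in $K_{j+1}$ and is at distance more than $r$ from $K_j$.

Let $\mathbb B$ be the unit ball. Separating $z_{j+1}$ from $K_j$ by a hyperplane shows that $(K_{j+1}+\mathbb B)\setminus(K_j+\mathbb B)$ contains a cap of height $r$ of $z_{j+1}+\mathbb B$. This cap has volume at least $c_dr^{(d+1)/2}$. The differences are disjoint and lie in a ball of radius $2$, which bounds $M(r)$.

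For the lower bound, let $\mathcal Z_0=\mathcal Z=\frac12\mathbb B$ and $r\le1/24$. Choose radii in $[1/4,1/2]$ with spacing $3r$, and a maximal $\sqrt{24r}$-separated set of unit vectors. Their products give at least $c_dr^{-(d+1)/2}$ points $z_j=\rho_jv_j$, which we order by nondecreasing radius.

For $i<j$ we have $\langle v_j,z_i\rangle\le\rho_j-3r$. This is immediate when the radii differ. When they agree, it follows from $\langle v_i,v_j\rangle\le1-12r$ and $\rho_j\ge1/4$. Thus
$$
\phi_j(z)=(\langle v_j,z\rangle-\rho_j+2r)_+
$$
vanishes within distance $r$ of every earlier point and is at least $r$ within distance $r$ of $z_j$. It is at most $1$ on $\mathcal Z$.

The score $S=\sum_j(3/r)^j\phi_j$ is convex. It is at least $r(3/r)^j$ within distance $r$ of $z_j$, and at most $\sum_{i<j}(3/r)^i<r(3/r)^j$ within distance $r$ of any earlier point. The intervals $I(z_j,r)$ are therefore disjoint. Taking $r=c_d'N^{-2/(d+1)}$ with $c_d'$ small gives $M(r)\ge N+1$, so $\varepsilon_N\ge r^2$. Apply Theorem 4.4. ∎

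**Proof for Theorem 6.2.** For Part 1, let $l=\lceil(N+1)^{1/d}\rceil$. Let $q$ be continuous, nondecreasing and piecewise linear, with $q=i$ on $[i/l,(i+\frac12)/l]$ for $0\le i<l$. The score $\sum_jl^{j-1}q(z_j)$ takes distinct constant values on $l^d$ balls of radius $r=1/(4l\sqrt d)$. Hence $\varepsilon_N\ge r^2\ge c_dN^{-2/d}$.

For Part 2, the score is constant within distance $1/(3\sqrt d)$ of each vertex, and its $2^d$ values at the vertices are distinct. Hence $\varepsilon_N\ge1/(9d)$ for $N<2^d$. Both claims now follow from Theorem 4.4. ∎

**Proof for Theorem 7.1.** Let $\ell$ be the length of $\mathcal Y$. The diameter bound gives $\beta\ell\le1$. For $r\le1$, moves of the label alone therefore reach an interval of labels of length at least $r\ell$.

For the signed error, each $I(z,r)$ then has length at least $r\ell$ and lies in $[-\ell,\ell]$. For the absolute error, it has length at least $r\ell/2$ and lies in $[0,\ell]$. In both cases $M(r)\le2/r$. The squared error has the same level sets as the absolute error. Corollary 4.3 with $s=1$ completes the proof. ∎
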